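# Low-Rank Gradient Noise Reaches Every Weight: Hörmander's Condition and Ergodicity of SGD Beyond the NTK Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-run behavior of stochastic gradient descent (SGD) is usually described through a stationary density. For nonconvex losses, its uniqueness and attraction are assumed, or derived from noise that acts in every direction. Neural networks do not have such noise: with $N$ samples and $p$ parameters, the minibatch covariance has rank at most $N-1$, which can be far below $p$. We show that this noise is enough. For tanh networks with $L$ hidden layers, however wide, and $N\ge d+L+3$ generic inputs in $\mathbb R^d$, the noise satisfies Hörmander's bracket condition on a connected open set of full measure. This fails when $N\le d$. With weight decay, the SGD diffusion therefore has at most one stationary density. Either it converges to that density from almost every initialization, or it collapses toward a fixed null set from every initialization. When weight decay is centered at a generic point, convergence holds from every initialization and is exponential. We prove the same exponential convergence for discrete-time SGD with label noise, under the optimal condition $N\ge d+1$.

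## 1 Introduction

SGD with a constant step size is a Markov process, and many accounts of its implicit bias are statements about its stationary density. It remains unclear why this density should be unique, or should attract the process, for an actual neural network. Chaudhari and Soatto (2018) assume a unique steady state, while measuring a noise covariance whose rank is about one percent of the dimension. General nonconvex results require isotropic noise, noise with a density, or a positive definite covariance (Raginsky et al., 2017; Yu et al., 2021; Azizian et al., 2024). Minibatch noise satisfies none of these when $N\le p$. This leaves a basic problem: *is the noise that SGD generates by itself enough to make an overparameterized deep network ergodic?*

Our approach comes from Wang and Gu (2025), who study how data affect deterministic gradient descent beyond the neural tangent kernel (NTK) regime. For an analytic network, they reduce nondegeneracy of the stacked sample gradients to a single configuration of full rank. Degeneracy is then confined to a null set, which generic choices avoid during training. We apply this idea to the iterated Lie brackets of the sample gradients. The gradients span at most $N$ directions, but their brackets can span all $p$. To find the required configuration at every depth, we show that one may clamp a different layer for each sample, although no actual choice of weights does so.

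Our results are as follows.

- On the geometric side, the minibatch noise is bracket-generating on a connected open set of full measure once $N\ge d+L+3$ (Theorem 1). The required $N$ does not depend on the widths.
- For the SGD diffusion with weight decay, including the usual decay toward zero, we prove uniqueness of the stationary density and a dichotomy between convergence and collapse (Theorem 2).
- For almost every center of weight decay, the diffusion is exponentially ergodic from every initial point (Theorem 3).
- On the algorithmic side, discrete-time SGD with label noise is exponentially ergodic for almost every center, although it receives only one continuous random number per step (Theorem 4).

## 2 Related work

**Stationary Laws of SGD.** Dieuleveut et al. (2020) prove convergence to a unique stationary law for strongly convex losses. The nonconvex results cited above replace convexity by nondegenerate noise. We assume neither, and derive the required nondegeneracy from the architecture and the data.

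**Degenerate Noise.** Barbieri et al. (2025) study the degenerate Fokker–Planck equation of SGD, obtaining steady states and, under further hypotheses, convergence. Huh and Rebeschini (2024) treat label noise under uniform dissipativity. Shirokoff and Zaleski (2024) describe the invariant laws for separable losses. Chen et al. (2023) show that SGD can collapse onto invariant subnetworks, and Ziyin et al. (2025) remove the underlying symmetries by randomly shifting the center of weight decay. We use the same shift. To our knowledge, Hörmander's condition has not previously been verified for SGD on a deep network with $N\ll p$.

**Lie Brackets in Learning.** Brackets of gradient fields have been used to study mirror descent (Z. Li et al., 2022), conservation laws (Marcotte et al., 2023), and invariant manifolds (Zhao et al., 2025). The last two works use the fields of all possible inputs, whereas we have only those of one finite training set. Separating identical units by repeated brackets is an idea from ensemble control (Cuchiero et al., 2020).

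**Analyticity and Ergodicity.** The framework of Wang and Gu (2025) is developed further by Wang (2026). Identifiability and rank for tanh networks are studied by Fefferman (1994) and Grohs and Trödler (2026). Our passage from brackets to ergodicity follows the standard scheme of Mattingly et al. (2002), and its discrete version follows Meyn and Tweedie (2009, Chapter 7). Our contribution is to verify the hypotheses of these schemes for deep networks.

## 3 Preliminary

We write $\tilde v=(v,1)$ for a vector $v$, $\mathrm{Leb}$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, and $\|\cdot\|_{\rm TV}$ for total variation. Densities are with respect to $\mathrm{Leb}$, and analytic means real-analytic.

### 3.1 Algebraic independence

A nonzero analytic function vanishes only on a null set. The next lemma lets us show that such a function is nonzero by treating activations as free variables.

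**Lemma 1.** *Let $u$ denote the coordinates of $\mathbb R^n$. Let $z_1,\dots,z_k$ be analytic on $\mathbb R^n$, each a polynomial in $u,\tanh z_1,\dots,\tanh z_k$. If no nontrivial rational combination of the $z_j$ is constant, then $u_1,\dots,u_n,\tanh z_1,\dots,\tanh z_k$ are algebraically independent over $\mathbb R$.*

This follows from the Ax–Schanuel theorem (Appendix A).

### 3.2 Lie brackets

The bracket of two vector fields is $[Y,Z]=DZ\,Y-DY\,Z$.

**Definition 1 (Hörmander's condition).** A family of vector fields on $\mathbb R^p$ is *bracket-generating* at $\theta$ if the fields and their iterated brackets span $\mathbb R^p$ at $\theta$.

## 4 Theory

**Neural network and loss.** Let $L\ge1$, let the input dimension $m_0=d$ and the hidden widths $m_1,\dots,m_L$ be at least $2$, and let $m_{L+1}=1$. Define

$$
s^0=x,\qquad z^\ell=W^\ell s^{\ell-1}+b^\ell,\qquad s^\ell=\tanh z^\ell\quad(1\le\ell\le L+1),\qquad f(\theta;x)=z^{L+1}.
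$$

Here $\theta_\ell=(W^\ell,b^\ell)$ and $\theta=(\theta_1,\dots,\theta_{L+1})\in\mathbb R^p$. Given data $\{(x_i,y_i)\}_{i=1}^N$, put $f_i=f(\cdot\,;x_i)$. We use either the squared loss $l_i=\frac12(f_i-y_i)^2$ or the logistic loss $l_i=\log(1+e^{-2y_if_i})$ with $y_i=\pm1$. In both cases

$$
\nabla l_i=r_i\nabla f_i,\qquad r_i=\psi(f_i)-y_i,
$$

where $\psi$ is the identity or $\tanh$, respectively. Let $\mathcal L=\frac1N\sum_i l_i$.

**Assumption 1 (Data).** The labels are not all equal. Conditionally on the labels, $X=(x_1,\dots,x_N)$ has a density on $\mathbb R^{Nd}$.

The density condition covers classification with continuously distributed inputs, and regression where inputs and labels have a joint density.

### 4.1 Geometry: The noise is bracket-generating

The minibatch noise is carried by the fields $Y_i=\nabla l_i-\nabla\mathcal L$. Let $\Omega$ be the open set where $Y_1,\dots,Y_N$ are bracket-generating, and let $\mathcal B=\mathbb R^p\setminus\Omega$.

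**Theorem 1.** *Suppose Assumption 1 holds and $N\ge d+L+3$. With probability 1 over the data, $\mathcal H^{p-1}(\mathcal B)=0$, and $\Omega$ is connected and has full measure.*

The sample size is optimal up to the additive term $L+2$. If $N\le d$, some nonzero vector is orthogonal to every $\tilde x_i$, and no gradient moves a row of $\theta_1$ in that direction.

**Remark 1 (Beyond the NTK regime).** For a network linearized at a fixed point, all gradients and brackets lie in one subspace of dimension at most $N$. When $N<p$, Theorem 1 and the existence of the densities below therefore fail for the linearized model. They come from the motion of the features.

### 4.2 Diffusion: Uniqueness and convergence

Fix a weight decay $\lambda>0$ with center $\bar\theta$, and let $\tau>0$ be the ratio of step size to batch size. The SGD diffusion (Q. Li et al., 2017; Chaudhari and Soatto, 2018) is the Itô equation

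$$
d\theta=-\big(\nabla\mathcal L(\theta)+\lambda(\theta-\bar\theta)\big)\,dt+\sqrt{\tau/N}\,\sum_{i=1}^NY_i(\theta)\,dB_i, \tag{1}
$$

with independent Brownian motions $B_i$. Let $P_t$ be its transition kernel, and define

$$
\rho_\ell=1+\|\theta_\ell-\bar\theta_\ell\|^2,\qquad k_\ell=(L+2)^{\ell-1},\qquad V=\sum_{\ell=1}^{L+1}\rho_\ell^{\,k_\ell}.
$$

**Assumption 2 (Stability).** For the squared loss, $2\tau(L+2)^L(m_L+1)\le1$. For the logistic loss, $\tau>0$ is arbitrary.

**Theorem 2.** *Fix data for which the conclusion of Theorem 1 holds, and suppose Assumption 2 holds. For every $\lambda>0$ and every $\bar\theta$, equation (1) does not explode and has at most one stationary law with a density. Exactly one of the following occurs.*

1. *(Convergence.) There is a stationary law $\pi$ with a density, which is smooth and positive on $\Omega$. For Lebesgue-almost every $\theta$, $\|P_t(\theta,\cdot)-\pi\|_{\rm TV}\to0$. Every other ergodic stationary law is carried by $\mathcal B$.*
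2. *(Collapse.) Every stationary law is carried by $\mathcal B$. For every $\theta$ and every compact $K\subset\Omega$, $\frac1T\int_0^TP_t(\theta,K)\,dt\to0$.*

Thus low-rank noise never produces several competing stationary densities. For $\bar\theta=0$, some initial points must be excluded: the networks whose only nonzero parameter is the output bias form an invariant line. A generic center removes every such obstruction.

**Theorem 3.** *In the setting of Theorem 2, fix $\lambda$ and $\tau$. For Lebesgue-almost every $\bar\theta$, equation (1) has a unique stationary law $\pi$. It has a smooth density on $\mathbb R^p$, and there are $C,\kappa>0$ such that*

$$
\|P_t(\theta,\cdot)-\pi\|_{\rm TV}\le C\,V(\theta)\,e^{-\kappa t}\qquad\text{for all }\theta\in\mathbb R^p,\ t\ge0.
$$

The theorem applies to decay toward a random initialization with a density, and to an arbitrarily small random shift of ordinary weight decay.

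### 4.3 Algorithm: Discrete-time SGD with label noise

Plain SGD on a finite dataset has finitely many possible iterates at each time, so it cannot converge in total variation to a density. We consider SGD with label noise (Blanc et al., 2020; Damian et al., 2021):

$$
\theta^{t+1}=\theta^t-\eta\big(r_{i_t}(\theta^t)+\xi_t\big)\nabla f_{i_t}(\theta^t)-\eta\lambda(\theta^t-\bar\theta). \tag{2}
$$

The indices $i_t$ are uniform, the $\xi_t$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. Let $P$ be the transition kernel.

**Theorem 4.** *Suppose Assumption 1 holds, $N\ge d+1$, and $0<\eta\lambda<1$. For the squared loss, suppose also that $\eta(m_L+1+2\lambda)\le2$. With probability 1 over the data, and for Lebesgue-almost every $\bar\theta$, the chain (2) has a unique stationary law $\pi$. It has a density, and there are $C,\kappa>0$ such that*

$$
\|P^t(\theta,\cdot)-\pi\|_{\rm TV}\le C\,V(\theta)\,e^{-\kappa t}\qquad\text{for all }\theta\in\mathbb R^p,\ t\in\mathbb N.
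$$

The one-step law of (2) is carried by $N$ lines. The proof finds a sequence of samples along which every step adds a new direction, so full rank is reached after exactly $p$ steps. The condition $N\ge d+1$ is necessary, by the observation following Theorem 1.

## 5 Discussion and conclusion

For deep tanh networks, the low rank of the gradient noise does not obstruct uniqueness of the stationary density, and a generic center of weight decay gives exponential ergodicity. The results have three limitations. The constants $C$ and $\kappa$ are not quantitative, so mixing may be very slow. For $\bar\theta=0$, we do not decide which alternative of Theorem 2 holds for a given dataset. Finally, the proofs use the algebraic structure of tanh and do not cover ReLU.

# Appendix

## A Preliminary properties

### A.1 Basic theorems

We use the following published results.

**(R1) Ax–Schanuel** (Ax, 1971, Theorem 3). If analytic functions $z_1,\dots,z_k$ on $\mathbb R^n$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb R}\mathbb R(z,e^z)\ge k+r$, where $r$ is the generic rank of their Jacobian.

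**(R2) Zero sets** (Mityagin, 2015; Bierstone and Milman, 1988). A nonzero analytic function on a connected analytic manifold vanishes on a null set. On $\mathbb R^p$, its zero set is a countable union of connected analytic submanifolds of dimension at most $p-1$.

**(R3) Chow–Rashevskii.** If smooth fields are bracket-generating throughout a connected open set, then any two points of that set are joined by finitely many arcs of their integral curves, run forward or backward.

In (R4)–(R6), the process is a nonexplosive diffusion on $\mathbb R^p$ with generator $\mathcal A=Y_0+c\sum_{i\ge1}Y_i^2$, where $c>0$ and the fields are smooth.

**(R4) Regularity.** Let $O$ be connected and open.

- (a) If $Y_0,\dots,Y_N$ are bracket-generating on $O$, then distributional solutions of $\mathcal A^*\mu=0$ are smooth on $O$ (Hörmander, 1967).
- (b) If $Y_1,\dots,Y_N$ are bracket-generating on $O$, then a smooth nonnegative solution on $O$ is positive everywhere or zero everywhere (Bony, 1969).
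- (c) Under the hypothesis of (b), the process killed on leaving $O$ has a transition density that is smooth on $(0,\infty)\times O\times O$ (Ichihara and Kunita, 1974).

**(R5) Support** (Stroock and Varadhan, 1972, with localization). If a solution of $\dot\theta=Y_0+\sum_iu_i(t)Y_i$ with piecewise constant controls goes from $\theta$ to an open set $O$ in time $t$, then $P_t(\theta,O)>0$.

**(R6) Flows** (Kunita, 1990, Section 4.7). The time-$t$ solution map is almost surely a diffeomorphism between random open sets, and its domain contains any given point almost surely. Consequently $P_t$ is Feller and, by Fubini's theorem, maps laws with densities to laws with densities.

**(R7) Harris** (Hairer and Mattingly, 2011). Let $Q$ be a Markov kernel and $V\ge1$, with $QV\le\gamma V+K$ and $\gamma<1$. Suppose that for some $R>2K/(1-\gamma)$, the laws $Q(\theta,\cdot)$ with $V(\theta)\le R$ dominate a common nonzero measure. Then $Q$ has a unique stationary law $\pi$, and $\|Q^n(\theta,\cdot)-\pi\|_{\rm TV}\le CV(\theta)e^{-\kappa n}$.

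**(R8) Doob's theorem, almost-everywhere form** (Kulik and Scheutzow, 2015). Let $\mu$ be stationary for a Markov kernel $Q$ on $\mathbb R^p$. Suppose that for $\mu\otimes\mu$-almost every $(\theta,\theta')$, the laws $Q^n(\theta,\cdot)$ and $Q^n(\theta',\cdot)$ fail to be mutually singular for some $n$. Then $Q^n(\theta,\cdot)\to\mu$ in total variation for $\mu$-almost every $\theta$.

### A.2 Supplementary lemmas

*Proof of Lemma 1.* By (R1), $\mathbb R(z,e^{2z})$ has transcendence degree at least $k+r$. The differentials of its elements lie in the span of the $dz_j$. Choose $n-r$ coordinates whose differentials complete this span.

If a function is algebraic over a field of functions, differentiating its minimal polynomial shows that its differential lies in the span of the differentials of that field. Hence adjoining the chosen coordinates raises the transcendence degree by $n-r$. The field $\mathbb R(u,z,e^{2z})=\mathbb R(u,\tanh z)$ thus has transcendence degree at least $n+k$, and it has $n+k$ generators. ∎

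By backpropagation, the gradient of $f$ with respect to row $j$ of $\theta_\ell$ is $g_j^\ell\,\tilde s^{\,\ell-1}$, where

$$
g^{L+1}=1,\qquad g_j^\ell=\big(1-(s_j^\ell)^2\big)h_j^\ell,\qquad h_j^\ell=\sum_kW^{\ell+1}_{kj}\,g_k^{\ell+1}. \tag{3}
$$

**Lemma 2.** *Let $\mathbb K\supseteq\mathbb R$ be a field, and let $\theta,\nu\in\mathbb K^p$ with $\nu\ne0$. Let $\ell$ be the lowest layer in which $\nu$ is nonzero, and suppose all entries of $W^{\ell+1},\dots,W^{L+1}$ are nonzero. Then every set that affinely spans $\mathbb R^d$ contains a point $x$ for which $\nu\cdot\nabla f(\theta;x)$, read through (3) as a polynomial in indeterminates $s^1,\dots,s^L$, is nonzero.*

*Proof.* Take a nonzero row $\nu^\ell_j$, and choose $x$ so that $\nu^\ell_j\cdot\tilde s^{\,\ell-1}\ne0$. This restricts $x$ only when $\ell=1$, and is then possible because the $\tilde x$ span $\mathbb K^{d+1}$.

If $\ell=L+1$, we are done. Otherwise, the higher layers contribute terms of degree at most one in $s^\ell$, and the other rows of layer $\ell$ do not involve $s^\ell_j$. The coefficient of $(s_j^\ell)^2$ is therefore $-h_j^\ell\,\nu^\ell_j\cdot\tilde s^{\,\ell-1}$. Substituting $(0,1,\dots,1)$ for each of $s^{\ell+1},\dots,s^L$ turns $h_j^\ell$ into $W^{\ell+1}_{1j}W^{\ell+2}_{11}\cdots W^{L+1}_{11}\ne0$. ∎

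**Lemma 3.** *Let $Y,Z_1,\dots,Z_p$ be analytic fields. If $Z_1,\dots,Z_p$ are independent somewhere on the integral curve of $Y$ through $\theta$, then the vectors $(\mathrm{ad}_Y^kZ_j)(\theta)$, $k\ge0$, span $\mathbb R^p$. Here $\mathrm{ad}_YZ=[Y,Z]$.*

*Proof.* Let $\phi_t$ be the flow of $Y$, and let $\nu$ annihilate these vectors. The function $t\mapsto\nu\cdot D\phi_t(\theta)^{-1}Z_j(\phi_t(\theta))$ is analytic, and its $k$th derivative at zero is $\nu\cdot(\mathrm{ad}_Y^kZ_j)(\theta)=0$. So it vanishes identically. At a time when the $Z_j$ are independent, this gives $\nu=0$. ∎

## B Geometry: proof of Theorem 1

### B.1 A configuration of full rank

For $1\le\ell\le L$, let $F_\ell(\theta)$ be the output of the network when $s^\ell$ is replaced by $\mathbf 1=(1,\dots,1)$. We say that layer $\ell$ is *clamped*.

Given analytic fields on $\mathbb R^p$, their *closure* is the span of the fields and their iterated brackets over the field of quotients of analytic functions. The closure is stable under brackets, since

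$$
[\alpha Y,\beta Z]=\alpha\beta[Y,Z]+\alpha(Y\beta)Z-\beta(Z\alpha)Y.
$$

It contains all coordinate fields exactly when some $p$ iterated brackets have a determinant that is not identically zero.

**Lemma 4.** *If $v_0,\dots,v_d\in\mathbb R^d$ are affinely independent, then the closure of the gradients of*

$$
F_L,\dots,F_1,\quad f(\cdot\,;v_0),\dots,f(\cdot\,;v_d) \tag{4}
$$

*contains all coordinate fields.*

*Proof.* We use induction on $L$. For $L=0$, the network is affine and the gradients are $\tilde v_0,\dots,\tilde v_d$, which form a basis.

Let $L\ge1$ and $m=m_L$. Write $a_1,\dots,a_m,b$ for the output weights and bias, and let $\mathcal D$ be the closure. It contains

$$
E=\nabla F_L=\partial_b+\sum_j\partial_{a_j}.
$$

Every other function $F$ in (4) has the form $b+\sum_ja_js_j$, where $s_j=\tanh z_j$ depends only on the hidden parameters. Its gradient is

$$
\nabla F=\partial_b+\sum_js_j\,\partial_{a_j}+\sum_ja_j\nabla s_j. \tag{5}
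$$

First take $F=F_{L-1}$ if $L\ge2$, and $F=f(\cdot\,;v_0)$ if $L=1$. Then $z_j$ is the inner product of row $j$ of $\theta_L$ with a fixed vector $\tilde v$. In particular, different $s_j$ depend on disjoint sets of coordinates, so the fields $\nabla s_j$ commute. Put $U=[E,\nabla F]=\sum_j\nabla s_j$. From (5),

$$
\mathrm{ad}_U^k\,\nabla F=\sum_j(U^ks_j)\,\partial_{a_j}\qquad(k\ge1).
$$

Since $Us_j=\|\tilde v\|^2(1-s_j^2)^2$, we have $U^ks_j=Q_k(s_j)$ for a polynomial $Q_k$ of degree $3k+1$. The polynomials $Q_1,\dots,Q_m$ are linearly independent, and $(s_1,\dots,s_m)$ ranges over $(-1,1)^m$. Hence $\det[Q_k(s_j)]_{k,j\le m}\not\equiv0$. It follows that every $\partial_{a_j}$ lies in $\mathcal D$, and then so does $\partial_b$.

Now let $F\ne F_L$ be any function in (4). By (5), $\mathcal D$ contains $[\partial_{a_j},\nabla F]=(1-s_j^2)\nabla z_j$, and therefore contains $\nabla z_j$. Fix $j$ and let $F$ vary. The resulting functions $z_j$ are exactly the family (4) for the network with $L-1$ hidden layers whose output unit is neuron $j$ of layer $L$. By induction, $\mathcal D$ contains the coordinate fields of that network. Varying $j$ completes the proof. ∎

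### B.2 Proof of Theorem 1

Condition on the labels, and reorder the samples so that $y_1\ne y_2$. The $Y_i$ have the same real span as the fields $\nabla l_i-\nabla l_1$. Put $n=d+L+2<N$. Almost surely, $x_1,\dots,x_n$ are $\mathbb Q$-linearly independent and any $d+1$ of them are affinely independent. Fix such inputs.

**Step 1: The activations are free variables.** For $i\le n$ and $\ell\le L+1$, let $z^\ell_{ij}(\theta)$ and $s^\ell_{ij}(\theta)$ belong to sample $i$ and neuron $j$. We claim that the coordinates of $\theta$ and all the $s^\ell_{ij}$ are algebraically independent.

We use induction on $\ell$ and Lemma 1. Suppose a rational combination of preactivations from layers at most $\ell$ is constant, with coefficients $q_{ij}$ in layer $\ell$.

- If $\ell=1$, differentiation in row $j$ of $W^1$ gives $\sum_iq_{ij}x_i=0$.
- If $\ell\ge2$, differentiation in $W^\ell_{j1}$ gives $\sum_iq_{ij}s^{\ell-1}_{i1}=0$.

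By the choice of inputs or the induction hypothesis, respectively, $q=0$. The lower coefficients then vanish in the same way, and Lemma 1 proves the claim.

**Step 2: The set $\mathcal B$ is null.** Consider the polynomial ring $\mathbb R[\theta,S]$ with indeterminates $S^\ell_{ij}$. Put $S_i^0=x_i$ and $Z_i^\ell=W^\ell S_i^{\ell-1}+b^\ell$. Extend each partial derivative in $\theta$ to this ring, layer by layer, through

$$
\partial S^\ell_{ij}=\big(1-(S^\ell_{ij})^2\big)\,\partial Z^\ell_{ij}. \tag{6}
$$

Represent $r_i$ by $Z_i^{L+1}-y_i$ or $S_i^{L+1}-y_i$, according to the loss. The fields $\nabla l_i-\nabla l_1$, $i\le n$, and their brackets can now be computed formally in this ring. Substituting the true activations gives the true brackets, and this substitution is injective by Step 1.

We make a second substitution. Clamp layer $L$ for samples $1$ and $2$. Clamp layers $L-1,\dots,1$ for samples $3,\dots,L+1$, respectively. Leave the remaining $d+1$ samples unchanged, and compute every unclamped activation as the tanh of its new preactivation. The constant $1$ satisfies (6), so this substitution also commutes with differentiation and with brackets.

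Under it, $\nabla l_2-\nabla l_1$ becomes $(y_1-y_2)\nabla F_L$. The closure of the substituted fields thus contains $\nabla F_L$, and hence the substituted $\nabla l_1$. It then contains $(\psi(F)-y_i)\nabla F$ for the new output $F$ of each sample $i$. The scalar factor is not identically zero, since it depends on the output bias. So the closure contains all the gradients in Lemma 4, and therefore all coordinate fields.

Consequently, some determinant of $p$ formal brackets is a nonzero polynomial. Substituting the true activations gives a nonzero analytic function $\Delta$ with $\mathcal B\subseteq\{\Delta=0\}$. This function depends only on the first $n$ samples.

**Step 3: One more sample removes all hypersurfaces.** By (R2), write $\{\Delta=0\}$ as a countable union of connected analytic submanifolds. Those of dimension below $p-1$ are $\mathcal H^{p-1}$-null. Let $H$ be one of dimension $p-1$. If $H\not\subseteq\mathcal B$, some bracket determinant is not identically zero on $H$, so $\mathcal H^{p-1}(H\cap\mathcal B)=0$. It therefore suffices to show that $H\subseteq\mathcal B$ only for a null set of $x_{n+1}$.

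We choose a point $\theta^*\in H$ and a normal vector $\nu\ne0$ there, independently of $x_{n+1}$. For nonzero rational $q$, the subspace $\{q^\top W^\ell=0\}$ has codimension $m_{\ell-1}\ge2$. So we may require that the rows of each $W^\ell$ be $\mathbb Q$-linearly independent at $\theta^*$. If no weight vanishes identically on $H$, we also require all weights to be nonzero at $\theta^*$. Otherwise, $H$ is open in a coordinate hyperplane, $\nu$ is the corresponding coordinate vector, and we require all other weights to be nonzero. In both cases, Lemma 2 applies to $(\theta^*,\nu)$.

At $\theta^*$, regard the activations as functions of $x$. Then $x,s^1(x),\dots,s^{L+1}(x)$ are algebraically independent. Indeed, suppose this is known below layer $\ell$. In a constant rational combination of preactivations with top coefficients $q$ in layer $\ell$, the coefficient of $s^{\ell-1}$ is $q^\top W^\ell$. It must vanish, so $q=0$, and Lemma 1 continues the induction.

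Now consider

$$
G(x)=\big(\psi(f(\theta^*;x))-y_{n+1}\big)\ \nu\cdot\nabla f(\theta^*;x).
$$

As a polynomial in these independent variables, the first factor is nonconstant, and the second is nonzero by Lemma 2. Thus $G$ is a nonconstant analytic function.

Suppose $H\subseteq\mathcal B$. By Lemma 3, $\mathcal B$ is invariant under the flow of $\nabla l_{n+1}-\nabla l_1$. This field must be tangent to $H$, since otherwise its flow would sweep out an open subset of the null set $\mathcal B$. Tangency at $\theta^*$ reads

$$
G(x_{n+1})=\nu\cdot\nabla l_1(\theta^*),
$$

which holds only for a null set of $x_{n+1}$.

There are countably many $H$, so Fubini's theorem gives $\mathcal H^{p-1}(\mathcal B)=0$ almost surely. The exceptional set of $X$ is measurable because the Hausdorff content of $\mathcal B$ in a closed ball is upper semicontinuous in $X$.

**Step 4: Connectedness.** Take small balls in $\Omega$ around two given points, and project $\mathcal B$ along the line joining these points. The image is null in $\mathbb R^{p-1}$, so some parallel segment joins the balls and misses $\mathcal B$. ∎

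## C Diffusion: proof of Theorems 2 and 3

Each $Y_i$ is a gradient, so $DY_i\,Y_i=\frac12\nabla\|Y_i\|^2$. The generator of (1) is therefore $\mathcal A=Y_0+\frac{\tau}{2N}\sum_iY_i^2$, where

$$
Y_0=-\nabla\Phi-\lambda(\theta-\bar\theta),\qquad \Phi=\mathcal L+\frac{\tau}{4N}\sum_i\|Y_i\|^2\ge0. \tag{7}
$$

The flow $\phi_t$ of $Y_0$ is the gradient flow of a coercive function. It exists for all $t\ge0$, and each trajectory accumulates at a zero of $Y_0$.

### C.1 Stability and reachability

As in Wang and Gu (2025), polynomial bounds on the layers take the place of global Lipschitz bounds. Below, $C$ denotes constants independent of $\theta$.

**Lemma 5.** *Under Assumption 2, $\mathcal AV\le-\frac\lambda2V+C$. Hence (1) does not explode, and $P_tV\le e^{-\lambda t/2}V+2C/\lambda$.*

*Proof.* Fix $\ell$, and write $v=\theta_\ell-\bar\theta_\ell$, $\rho=\rho_\ell$, $k=k_\ell$, and $Q=\frac1N\sum_i\|\nabla_{\theta_\ell}l_i\|^2$. Itô's formula gives

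$$
\mathcal A\rho^k\le k\rho^{k-1}\Big(-2\lambda\|v\|^2-2v\cdot\nabla_{\theta_\ell}\mathcal L+(2k-1)\tau Q\Big). \tag{8}
$$

Since $\|\nabla_{\theta_\ell}\mathcal L\|^2\le Q$, Young's inequality bounds this by $-\lambda\rho^k+C(1+Q)^k$.

For $\ell\le L$, put $M=\max_{\ell'>\ell}\rho_{\ell'}$. By (3) and the boundedness of tanh,

$$
|r_i|\le CM^{1/2},\qquad \|\nabla_{\theta_\ell}f_i\|\le CM^{L/2}. \tag{9}
$$

Thus $(1+Q)^k\le CM^{(L+1)k}\le CV^{(L+1)/(L+2)}$.

For $\ell=L+1$ and the logistic loss, $Q$ is bounded. For the squared loss, put $R=\frac1N\sum_ir_i^2$. Since $v\cdot\tilde s_i^{\,L}-r_i$ is bounded, we have $2v\cdot\nabla_{\theta_{L+1}}\mathcal L\ge R-C$. Assumption 2 gives

$$
(2k-1)\tau Q\le(2k-1)\tau(m_L+1)R\le R.
$$

So (8) is at most $-\lambda\rho^k+C$. Summing over the layers gives $\mathcal AV\le-\lambda V+CV^{(L+1)/(L+2)}$, which implies the first claim. The others follow from Dynkin's formula with stopping. ∎

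**Lemma 6.**

1. *There are $t_0,\alpha>0$ and open balls $B,B'$ such that $P_{t_0}(\theta,\cdot)\ge\alpha\,\mathrm{Leb}|_{B'}$ for all $\theta\in B$.*
2. *If the forward trajectory of $\theta$ under $\phi$ meets $\Omega$, then $P_t(\theta,O)>0$ for every $t>0$ and every nonempty open set $O$.*

*Proof.* For the first part, start at a point of $\Omega$, and choose $t_0$ so that the process stays in $\Omega$ until $t_0$ with positive probability. The killed density in (R4c) is then positive at some pair of points, and hence bounded below near that pair.

For the second part, some bracket determinant is a nonzero analytic function of time along the trajectory. So the trajectory meets $\mathcal B$ only at isolated times. Choose $q\in O\cap\Omega$ and $\delta\in(0,t)$ with $\phi_\delta(q)\in O$ and $\phi_{t-\delta}(\theta)\in\Omega$. By Theorem 1 and (R3), a path along the noise fields joins $\phi_{t-\delta}(\theta)$ to $q$.

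Use zero control until time $t-\delta$. Then apply the controls of this path, accelerated to take time $\varepsilon$, and use zero control for the remaining time. After rescaling time, the drift during the middle stage is $\varepsilon Y_0$. Thus the endpoint tends to $\phi_\delta(q)\in O$ as $\varepsilon\to0$, and (R5) applies. ∎

### C.2 Proof of Theorem 2

Suppose first that some stationary law gives positive mass to $\Omega$. Then so does one of its ergodic components, which we call $\pi$. Since $\mathcal A^*\pi=0$ and $\Omega$ is connected, (R4a) and (R4b) show that $\pi|_\Omega$ has a smooth positive density. In particular, $\mathrm{Leb}\ll\pi$. Distinct ergodic laws are mutually singular, so every other ergodic law is carried by $\mathcal B$.

By the ergodic theorem, $\pi$-almost every $\theta$ has $P_t(\theta,\Omega)>0$ for some $t$. By Lemma 6, $P_{nt_0}(\theta,\cdot)$ then dominates a positive multiple of $\mathrm{Leb}|_{B'}$ for all large $n$. Hence (R8) applies to $P_{t_0}$. The distance to a stationary law is nonincreasing in time, so $\|P_t(\theta,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $\theta$, and thus for Lebesgue-almost every $\theta$.

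It follows that $\mu P_t\to\pi$ in total variation for every law $\mu$ with a density. By (R6), each $\mu P_t$ has a density, so $\pi$ has one. If such a $\mu$ is stationary, then $\mu=\pi$. This proves the first alternative and uniqueness.

Suppose instead that every stationary law is carried by $\mathcal B$. Then none has a density. The averages $\frac1T\int_0^TP_t(\theta,\cdot)\,dt$ are tight by Lemma 5, and their limit points are stationary by the Feller property. Each limit point gives mass zero to a compact set $K\subset\Omega$. The portmanteau theorem gives the second alternative. ∎

### C.3 Proof of Theorem 3

By (7), a zero $\theta$ of $Y_0$ satisfies

$$
\bar\theta=\theta+\lambda^{-1}\nabla\Phi(\theta).
$$

Neither $\Phi$ nor $\mathcal B$ depends on $\bar\theta$. The image of the null set $\mathcal B$ under the smooth map on the right is null. Take $\bar\theta$ outside this image. Then all zeros of $Y_0$ lie in the open set $\Omega$, so every trajectory of $\phi$ meets $\Omega$.

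By Lemma 6, $P_1(\theta,B)>0$ for every $\theta$. This function is lower semicontinuous by the Feller property, and so has a positive lower bound on each compact set. Thus, on every sublevel set of $V$, the laws $P_{1+t_0}(\theta,\cdot)$ dominate a common positive multiple of $\mathrm{Leb}|_{B'}$.

Lemma 5 and (R7) give a unique stationary law $\pi$ for $P_{1+t_0}$, with exponential convergence. Each $\pi P_t$ is also stationary for this kernel, so $\pi P_t=\pi$. Monotonicity of the distance extends the bound to all times.

Finally, Lemma 3 with $Y=Y_0$ shows that $Y_0,\dots,Y_N$ are bracket-generating everywhere. By (R4a), $\pi$ has a smooth density on $\mathbb R^p$. ∎

## D Algorithm: proof of Theorem 4

Almost surely, the inputs affinely span $\mathbb R^d$ and $\tilde x_i\cdot\tilde x_k\ne0$ for all $i,k$. Fix such data and put $\gamma=1-\eta\lambda\in(0,1)$. The iteration (2) becomes

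$$
\theta^{t+1}=\bar\theta+\gamma(\theta^t-\bar\theta)+c_t\nabla f_{i_t}(\theta^t),\qquad c_t=-\eta\big(r_{i_t}(\theta^t)+\xi_t\big). \tag{10}
$$

Given the indices, any initial block $(c_0,\dots,c_{T-1})$ has a positive density, which is jointly continuous in this block and in $\theta^0$.

In the first two steps, we take $\theta^0=\bar\theta$ and regard $u=(\bar\theta,c_0,\dots,c_{p-1})$ as free variables. Note that $\theta^t=\bar\theta$ when $c=0$.

**Step 1: Each iteration creates new free variables.** Fix any sequence of indices. For $t<p$ and $\ell\le L$, let $z^{t,\ell}$ and $s^{t,\ell}$ be the preactivations and activations of sample $i_t$ at $\theta^t$. Order the pairs $(t,\ell)$ lexicographically. Each $z^{t,\ell}$ is a polynomial in $u$ and earlier activations. We claim that $u$ and all these activations are algebraically independent.

By induction and Lemma 1, it suffices to consider a constant rational combination of preactivations whose last block is $q\cdot z^{t,\ell}$, and to show that $q=0$.

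- If $(t,\ell)=(0,1)$, differentiate in the first-layer biases of $\bar\theta$.
- If $\ell\ge2$, no earlier preactivation involves the free variables $s^{t,\ell-1}$. Their coefficient $q^\top W^\ell(\theta^t)$ must therefore vanish. Setting $c=0$ and varying $\bar\theta$ gives $q=0$.
- If $\ell=1$ and $t\ge1$, no earlier preactivation depends on $c_{t-1}$. Differentiating in $c_{t-1}$ at $c=0$ gives
$$
(\tilde x_{i_{t-1}}\cdot\tilde x_{i_t})\ q\cdot g^1(\bar\theta;x_{i_{t-1}})=0\qquad\text{for all }\bar\theta.
$$
Choose all weights positive, except that the columns of $W^2$ other than the $j$th are zero. Then $g^1$ is a positive multiple of the $j$th coordinate vector, so $q_j=0$.

**Step 2: The rank increases at every iteration.** Let $J_t=\partial\theta^t/\partial(c_0,\dots,c_{t-1})$. We choose the indices so that $J_t$ has generic rank $t$ for every $t\le p$.

Suppose this holds for some $t<p$. The entries of $\theta^t$ and $J_t$ lie in the field $\mathbb K$ generated by $u$ and the activations before time $t$. Choose $\nu\in\mathbb K^p\setminus\{0\}$ with $\nu^\top J_t=0$. Every coordinate of $\theta^t$ is a nonzero element of $\mathbb K$, as one sees at $c=0$. Lemma 2 therefore gives a sample $i$ for which $\nu\cdot\nabla f(\theta^t;x_i)$ is a nonzero polynomial over $\mathbb K$ in the activations.

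Set $i_t=i$. By Step 1, the activations at time $t$ are algebraically independent over $\mathbb K$, so $\nu\cdot\nabla f_{i_t}(\theta^t)\not\equiv0$. Thus

$$
J_{t+1}\big|_{c_t=0}=\big[\,\gamma J_t\ \ \ \nabla f_{i_t}(\theta^t)\,\big]
$$

has generic rank $t+1$, which completes the induction. By (R2) and Fubini's theorem, almost every $\bar\theta$ admits a vector $c^*$ with $\det J_p(\bar\theta,c^*)\ne0$. Fix such a center.

**Step 3: Minorization.** Now let $\theta^0$ vary, keeping $\bar\theta$ and the chosen indices fixed. The map $(\theta^0,c)\mapsto(\theta^0,\theta^p)$ is a local diffeomorphism at $(\bar\theta,c^*)$. The chosen indices occur with probability $N^{-p}$, and the density of $c$ is locally bounded below. A change of variables gives open balls $B\ni\bar\theta$ and $B'$, and $\alpha>0$, such that

$$
P^p(\theta^0,\cdot)\ge\alpha\,\mathrm{Leb}|_{B'}\qquad(\theta^0\in B).
$$

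Let $K$ be compact. With zero controls, $\theta^T=\bar\theta+\gamma^T(\theta^0-\bar\theta)$, which lies in $B$ for all $\theta^0\in K$ once $T$ is large. By compactness, the same holds for all sufficiently small controls. Hence $\inf_KP^T(\cdot,B)>0$, and the laws $P^{T+p}(\theta^0,\cdot)$, $\theta^0\in K$, dominate a common positive multiple of $\mathrm{Leb}|_{B'}$.

**Step 4: Stability.** One iteration sends $v=\theta_\ell-\bar\theta_\ell$ to $Av+e$, with $\|A\|\le\gamma$, as follows.

- For $\ell\le L$, take $A=\gamma I$. By (9), $\|e\|\le C(1+|\xi|)M^{(L+1)/2}$.
- For the output layer and the logistic loss, take $A=\gamma I$. Then $\|e\|\le C(1+|\xi|)$.
- For the output layer and the squared loss, take $A=\gamma I-\eta\,\tilde s^{\,L}(\tilde s^{\,L})^\top$, with the same bound on $e$. Here $\|A\|\le\gamma$ because $\eta(m_L+1)\le2\gamma$.

The function $w(a)=(1+a^2)^{k_\ell}$ is convex and increasing on $[0,\infty)$, so

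$$
w(\|Av+e\|)\le\gamma\,w(\|v\|)+(1-\gamma)\,w\big(\|e\|/(1-\gamma)\big).
$$

Taking expectations and summing over the layers gives

$$
PV\le\gamma V+CV^{(L+1)/(L+2)}\le\gamma'V+C'
$$

for some $\gamma'<1$. Iterating this bound leaves the ratio $C'/(1-\gamma')$ unchanged. We may therefore apply Step 3 to a sublevel set $\{V\le R\}$ with $R>2C'/(1-\gamma')$, and then apply (R7) to $P^{T+p}$. As in Appendix C.3, this gives a unique stationary law $\pi$ for $P$ and the stated rate.

**Step 5: The stationary law has a density.** For each index, the map $(\theta^t,c_t)\mapsto\theta^{t+1}$ in (10) is analytic, and its derivative in $\theta^t$ equals $\gamma I$ at $c_t=0$. It is therefore a submersion almost everywhere, and preimages of null sets are null. So $P$ maps absolutely continuous measures to absolutely continuous measures.

Let $\pi_{\rm ac}$ be the absolutely continuous part of $\pi$, which is nonzero by Step 3. The measure $\pi_{\rm ac}P$ is absolutely continuous and at most $\pi$, so it is at most $\pi_{\rm ac}$. The two have the same mass, and hence are equal. Uniqueness of the stationary law gives $\pi=\pi_{\rm ac}$. ∎
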